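# Rewritable but Out of Reach: Uncomputability of Path-Query Rewritings under Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Query rewriting is one of the main routes to decidable querying under existential rules. For unions of conjunctive queries it is effective: a rewriting can be computed whenever one exists. Ostropolski-Nalewaja and Rudolph asked whether rewritability of navigational queries also yields a reasonable class of rulesets. We answer this question for unions of conjunctive two-way regular path queries (UC2RPQs), which may also contain ordinary atoms of any arity. The mere existence of a UC2RPQ rewriting, valid over all databases, makes entailment decidable. Our main result is that it gives no access to the rewriting. We construct one fixed finite unification set of multi-head rules under which every UC2RPQ has a UC2RPQ rewriting, yet no computable function bounds the size of rewritings, even of plain regular path queries. The lower bound persists if rewritings may be written in Datalog, in second-order logic, or in any other language that can be evaluated in elementary time.

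## 1 Introduction

*Existential rules* are a standard way of adding background knowledge to a database. Query entailment under such rules is undecidable, and a principal remedy is *query rewriting*, which compiles the rules into the query. A ruleset is a *finite unification set* (fus) if every union of conjunctive queries (UCQ) can be rewritten into a UCQ (Baget et al. 2011). This definition only asks that rewritings exist. It is useful because existence suffices: backward chaining finds a UCQ rewriting whenever there is one (König et al. 2015).

*Regular path queries* (RPQs) and their conjunctive two-way extensions (C2RPQs) add a limited form of recursion. Their entailment is decidable for rulesets with universal models of finite cliquewidth (Feller et al. 2023), and tight complexity bounds are known for linear and guarded rules (Baget et al. 2026). Ostropolski-Nalewaja and Rudolph (2024) showed that RPQ entailment is undecidable for fus rulesets, but decidable for sticky ones. They closed by asking whether one can, and should, define a class of rulesets through the rewritability of (C2)RPQs.

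Such a class would ideally share two features of fus: decidable entailment and computable rewritings. The closest earlier result we know concerns Datalog as the target language. Carral, Larroque, and Thomazo (2024) proved that entailment is undecidable when one knows only that a Datalog rewriting exists. There, the second feature fails because the first does.

For navigational queries the two features come apart. Allowing conjunctions in rule heads and ordinary atoms in queries, we prove the following:

- Entailment is decidable whenever the query has a UC2RPQ rewriting that is valid over all databases (Theorem 1).
- There is a fixed fus ruleset under which **every** UC2RPQ has such a rewriting, but the size of rewritings of plain RPQs has no computable bound. This holds for all target languages with elementary evaluation, including Datalog and second-order logic (Theorem 4).
- Finding UC2RPQ rewritings, when they exist, is exactly as hard as the halting problem (Corollary 3 and Theorem 4).

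Several ingredients have precedents. The decidability proof combines the search for regular invariants of Pachl (1987) with the containment technique of Courcelle (1991). Lossy counter machines have reachability sets that are regular but not computable from the machine (Dufourd, Finkel, and Schnoebelen 1998; Mayr 2003), and we use the rounds and budgets of that literature. Computing a fast-growing function and then its inverse to expose errors is due to Urquhart (1999) and Schnoebelen (2010). Feier, Gogacz, and Murlak (2026) encode lossy counters in backward rewriting under linear rules with transitivity. Elements that absorb parts of the chase appear in Bourgaux et al. (2021) and Ostropolski-Nalewaja et al. (2022). Our work lies in making one ruleset fus and rewritable for all queries over all databases, while defeating all elementary target languages at once.

## 2 Preliminaries

**Structures and homomorphisms.** An *instance* $\mathcal I$ is a set of atoms over a finite signature, and $\mathit{adom}(\mathcal I)$ is its set of terms. Binary atoms are *edges*. A *database* is a finite nonempty instance whose terms are constants. A *homomorphism* is a map between active domains that preserves atoms. It need not fix constants unless we say so. Rules and queries contain no constants.

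**Queries.** A *path atom* $L(u,v)$ consists of two variables and a regular language $L$ over the binary predicates $\mathtt P$ and their inverses $\mathtt P^-$. It holds if some path from $u$ to $v$ has its label in $L$, where $\mathtt P^-$ traverses a $\mathtt P$-edge backwards. Equality is the path atom with $L=\{\varepsilon\}$.

A *UC2RPQ* is a finite disjunction of existentially quantified conjunctions of path atoms and ordinary atoms. Ordinary atoms are needed for a rewriting to see non-binary facts. A *UCRPQ* is a UC2RPQ without inverses, and an *RPQ* is a UCRPQ consisting of one path atom. Variables range over the active domain. These queries are preserved under homomorphisms, and UCRPQs are closed under $\wedge$, $\vee$ and $\exists$.

### 2.1 The Chase and Existential Rules

A *rule* has the form $\alpha(\bar x,\bar y)\to\exists\bar z.\,\beta(\bar y,\bar z)$, where the *body* $\alpha$ and the *head* $\beta$ are conjunctions of atoms. A *ruleset* is a finite set of rules. An *application* matches a body and adds the corresponding head, with fresh nulls for $\bar z$.

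The *chase* $Ch(\mathcal D,\mathcal R)$ performs every possible application once, breadth-first, and $Ch_k(\mathcal D,\mathcal R)$ is the result of $k$ rounds. The chase is a *universal model*: it is a model of $\mathcal D$ and $\mathcal R$ that maps into every other by a homomorphism fixing $\mathit{adom}(\mathcal D)$. For a UC2RPQ $Q$ and a tuple $\bar a$ over $\mathit{adom}(\mathcal D)$, we have $\mathcal D,\mathcal R\models Q(\bar a)$ iff $Q(\bar a)$ holds in a universal model.

### 2.2 Query Rewritability

A query $\varphi$ is a *rewriting* of $Q$ under $\mathcal R$ if
$$\mathcal D,\mathcal R\models Q(\bar a)\iff\mathcal D\models\varphi(\bar a)$$
for all databases $\mathcal D$ and all $\bar a$ over $\mathit{adom}(\mathcal D)$. As in the definition of fus, databases and queries may use every predicate of the signature.

Suppose that for every conjunctive query $Q$ there is a $k$ such that, for all $\mathcal D$, every entailed $Q(\bar a)$ already holds in $Ch_k(\mathcal D,\mathcal R)$. Then $\mathcal R$ is fus, since each answer depends on boundedly many facts (Calì, Gottlob, and Lukasiewicz 2012).

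A *query language* $\mathbb L$ is a decidable set of strings denoting queries. It is *elementary* if $\mathcal D\models\varphi(\bar a)$ can be decided, for $\varphi\in\mathbb L$, in time bounded by a fixed-height tower of exponentials in the input size. UC2RPQs, Datalog and second-order logic are elementary.

### 2.3 On Multi-Head Rules

Splitting each head through an auxiliary predicate preserves entailment for databases and queries over the original signature. Restricted to those databases and queries, Theorem 4 therefore also holds for single-head rules. We make no claim about inputs that mention the auxiliary predicates.

## 3 Deciding Entailment from Rewritability

**Theorem 1.** *Let $\mathbb L$ be a query language with effective translations into both Datalog and monadic second-order logic (MSO), such as the language of UC2RPQs. There is an algorithm that, given $\mathcal D$, $\mathcal R$, a UC2RPQ $Q$ and $\bar a$, decides $\mathcal D,\mathcal R\models Q(\bar a)$, provided that $Q$ has a rewriting in $\mathbb L$ under $\mathcal R$.*

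Running the chase semi-decides entailment, so we need certificates of non-entailment. Call $\varphi\in\mathbb L$ an *invariant* if, for every finite $\mathcal I$ and every $\bar a$ over $\mathit{adom}(\mathcal I)$:

1. $\mathcal I\models Q(\bar a)$ implies $\mathcal I\models\varphi(\bar a)$;
2. if $\mathcal J$ results from $\mathcal I$ by one application of a rule of $\mathcal R$, then $\mathcal J\models\varphi(\bar a)$ implies $\mathcal I\models\varphi(\bar a)$.

**Lemma 2.** *It is decidable whether a given $\varphi\in\mathbb L$ is an invariant.*

*Proof.* Suppose a Datalog query holds of $\bar a$ in an instance. Unfolding a proof tree gives a finite instance $\mathcal E$ in which the query holds of some $\bar e$, and a homomorphism $g$ into the original instance with $g(\bar e)=\bar a$. The treewidth of $\mathcal E$ has a bound computable from the query. Applying this to $Q$ turns any violation of (1) into one of bounded treewidth.

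Now let $\mathcal I,\mathcal J,\bar a$ violate (2), and take $g:\mathcal E\to\mathcal J$ for $\varphi$. Let $\mathcal B\subseteq\mathcal I$ consist of the matched body and, for each entry of $\bar a$, one atom containing it. Form $\mathcal I'$ from $\mathcal E$ as follows: delete the atoms whose image is not in $\mathcal I$, replace $s$ by $g(s)$ whenever $g(s)\in\mathit{adom}(\mathcal B)$, and add $\mathcal B$. The treewidth grows by at most $|\mathit{adom}(\mathcal B)|$. Since $\mathcal I'$ maps into $\mathcal I$ fixing $\bar a$, it does not satisfy $\varphi(\bar a)$. The same rule application, performed on $\mathcal I'$, restores images of the deleted atoms, so its result satisfies $\varphi(\bar a)$.

It thus suffices to look for violations below a computable treewidth bound. Their existence is an MSO property of $\mathcal I$, because $\mathcal J$ adds only a fixed number of terms and atoms, attached to a tuple that can be quantified. Finite satisfiability of MSO over structures of a given treewidth is decidable (Courcelle 1990). ∎

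*Proof of Theorem 1.* An entailed $Q(\bar a)$ holds after finitely many applications. By (1) and (2), every invariant then holds of $\bar a$ in $\mathcal D$. Hence an invariant with $\mathcal D\not\models\varphi(\bar a)$ certifies non-entailment.

Every rewriting is an invariant. Condition (1) is immediate. Condition (2) holds because $\mathcal I$ and $\mathcal J$, viewed as databases, entail the same answers over $\mathit{adom}(\mathcal I)$. So a certificate exists whenever $Q(\bar a)$ is not entailed, and Lemma 2 lets us find one by enumeration. ∎

**Corollary 3.** *Under the assumptions of Theorem 1, a rewriting in $\mathbb L$ can be computed from $\mathcal R$ and $Q$ with an oracle for the halting problem.*

*Proof.* For each $\varphi\in\mathbb L$ in turn, ask the oracle whether $\varphi$ disagrees with the algorithm of Theorem 1 on some $\mathcal D$ and $\bar a$. ∎

## 4 Uncomputability of Rewritings over FUS

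We now show that the oracle is necessary. For $c\in\mathbb N$, consider the RPQ
$$Q_c(x)=\exists y.\ (\mathtt A^*\,\mathtt B^{c+2}\,\mathtt F)(x,y).$$

**Theorem 4.** *There is a set $\mathcal R$ of multi-head rules such that:*

1. *$\mathcal R$ is fus.*
2. *Every UC2RPQ has a UCRPQ rewriting under $\mathcal R$.*
3. *For every elementary language $\mathbb L$, there is no computable $f$ such that each $Q_c$ has a rewriting in $\mathbb L$ of length at most $f(c)$. Moreover, the halting problem is decidable relative to any function that maps each $c$ to a rewriting of $Q_c$ in $\mathbb L$.*

The ruleset will simulate a machine whose counters may grow spontaneously.

**Gainy machines.** A *gainy machine* $\mathcal M$ has $d\ge2$ counters over $\mathbb N$, finitely many states, an initial state $p_0$, and transitions $(p,\mathit{op},q)$. Each $\mathit{op}$ is one of $\mathrm{nop}$, $\mathrm{inc}_i$, $\mathrm{dec}_i$ and $\mathrm{zero}_i$. A decrement requires counter $i$ to be positive, and a zero test requires it to be $0$. We impose two conditions:

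- Every state has a $\mathrm{nop}$ loop and, for each $i$, an $\mathrm{inc}_i$ loop. The latter are called *gains*.
- Every state $p$ has a *colour* $\lambda(p)\in\{\mathtt A<\mathtt B<\mathtt F\}$, and no transition decreases the colour.

The colour of a step is that of its source state. The *trace* of a run is the sequence of colours of its steps. We say that $\mathcal M$ *accepts* $(c,n)$ if it has a run from $\langle p_0,c,n,0,\dots,0\rangle$ with trace in $\mathtt A^*\mathtt B^{c+2}\mathtt F$.

### 4.1 Overview of the Proof of Theorem 4

To every gainy machine $\mathcal M$ we assign a ruleset $\mathcal R_{\mathcal M}$ under which the queries $Q_c$ express acceptance. We then prove three lemmas.

**Lemma 5.** *$\mathcal R_{\mathcal M}$ is fus.*

**Lemma 6.** *Every UC2RPQ has a UCRPQ rewriting under $\mathcal R_{\mathcal M}$.*

**Lemma 7.** *For every primitive recursive predicate $P\subseteq\mathbb N^2$, some gainy machine accepts exactly the pairs $(c,n)$ such that $P(c,m)$ holds for all $m<n$.*

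Finally, we choose $P$ by diagonalization.

### 4.2 Ruleset $\mathcal R_{\mathcal M}$ and Databases $\mathcal D_{c,n}$

The signature has binary predicates $\mathtt A,\mathtt B,\mathtt F,\mathtt S$, unary predicates $\mathtt Z,\mathtt{Dom},\mathtt{Hub}$, and a $(d+1)$-ary predicate $\mathtt C_p$ for each state $p$. A *configuration atom* $\mathtt C_p(t,\bar x)$ says that at time $t$ the state is $p$ and the counters are $\bar x$. The atom $\mathtt S(y,x)$ says that $y$ is one more than $x$, and $\mathtt Z(x)$ says that $x$ is zero.

Let $\mathcal R_{\mathcal M}=\mathcal R_{\rm run}\cup\mathcal R_{\rm hub}$. The set $\mathcal R_{\rm run}$ has one rule for each transition $(p,\mathit{op},q)$. Writing $a$ for $\lambda(p)$, and $\bar x'$ for $\bar x$ with $x_i$ replaced by $y$, the rule is:
$$\begin{aligned}
\mathrm{nop}:&&\mathtt C_p(t,\bar x)&\to\exists t'.\ a(t,t')\wedge\mathtt C_q(t',\bar x)\\
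\mathrm{inc}_i:&&\mathtt C_p(t,\bar x)&\to\exists t',y.\ a(t,t')\wedge\mathtt C_q(t',\bar x')\wedge\mathtt S(y,x_i)\\
\mathrm{dec}_i:&&\mathtt C_p(t,\bar x)\wedge\mathtt S(x_i,y)&\to\exists t'.\ a(t,t')\wedge\mathtt C_q(t',\bar x')\\
\mathrm{zero}_i:&&\mathtt C_p(t,\bar x)\wedge\mathtt Z(x_i)&\to\exists t',y.\ a(t,t')\wedge\mathtt C_q(t',\bar x')\wedge\mathtt Z(y)
\end{aligned}$$
The second body atom, if present, is the *side atom*.

The set $\mathcal R_{\rm hub}$ contains the following rules, for all predicates $\mathtt P$, positions $j$, states $p$ and counters $i$:
$$\begin{aligned}
\mathtt P(x_1,\dots,x_r)&\to\mathtt{Dom}(x_j)\\
\mathtt{Dom}(x)&\to\exists w.\ \mathtt{Hub}(w)\\
\mathtt{Hub}(w)\wedge\mathtt{Dom}(x_2)\wedge\dots\wedge\mathtt{Dom}(x_r)&\to\mathtt P(w,x_2,\dots,x_r)\\
\mathtt C_p(t,\bar x)\wedge\mathtt{Hub}(x_i)&\to\lambda(p)(t,x_i)
\end{aligned}$$

**Threads.** A *thread* over $\mathcal I$ is a finite sequence of applications of $\mathcal R_{\rm run}$, performed one after another starting from $\mathcal I$, in which each application after the first uses the configuration atom produced by the previous one. In any derivation with $\mathcal R_{\rm run}$, the *parent* of an application is the one that produced the configuration atom it uses, if there is one. Its *history* is its chain of ancestors, ending with itself.

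**Observation 8.** *Let $\mathcal J$ arise from $\mathcal I$ by applications of $\mathcal R_{\rm run}$. Call the terms and atoms of $\mathcal I$ old, and the others new.*

- *(a) A new colour edge is created together with its target. Every other new atom is created together with its first argument.*
- *(b) Every directed path in $\mathcal J$ has three consecutive, possibly empty parts: new $\mathtt S$-edges, old edges, and new colour edges.*
- *(c) Every history is a thread over $\mathcal I$.*

*Proof.* Part (a) is read off the rules. For (b), the source of a new $\mathtt S$-edge is a null created for $y$, so neither an old edge nor a new colour edge enters it. The target of a new colour edge is a null created for $t'$, so neither an old edge nor a new $\mathtt S$-edge leaves it.

For (c), use induction along the history. The terms of the configuration atom being used are old or were created by ancestors. One of them is the first argument of the side atom. By (a), the side atom is therefore old or was created by an ancestor. ∎

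**Hubs.** For nonempty $\mathcal I$, take a fresh term $\omega$. The *hubs* are $\omega$ and the terms $w$ with $\mathtt{Hub}(w)\in\mathcal I$. The instance $H(\mathcal I)$, with domain $\mathit{adom}(\mathcal I)\cup\{\omega\}$, extends $\mathcal I$ by:

- all atoms $\mathtt{Dom}(s)$;
- all atoms whose first argument is a hub;
- the *escape edges* $\lambda(p)(t,s_i)$, for $\mathtt C_p(t,\bar s)\in\mathcal I$ with $\mathtt{Hub}(s_i)\in\mathcal I$.

This is a model of $\mathcal R_{\rm hub}$, and four rounds of the chase with $\mathcal R_{\rm hub}$ produce a copy of it from $\mathcal I$.

**Observation 9.** *$\mathcal U(\mathcal D)=H(Ch(\mathcal D,\mathcal R_{\rm run}))$ is a universal model of $\mathcal D$ and $\mathcal R_{\mathcal M}$.*

*Proof.* It is obtained by rule applications and satisfies $\mathcal R_{\rm hub}$. It remains to consider a match of a body from $\mathcal R_{\rm run}$.

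If $t$ is a hub, use $t$ for all existential variables. Otherwise the configuration atom lies in $Ch(\mathcal D,\mathcal R_{\rm run})$. If there is a side atom and its first argument $x_i$ is a hub, then the escape edge $a(t,x_i)$ is present, and we use $x_i$ for all existential variables. In the remaining case the whole body lies in $Ch(\mathcal D,\mathcal R_{\rm run})$, where the rule is satisfied. ∎

For $c,n\in\mathbb N$, let $\mathcal D_{c,n}$ consist of $\mathtt C_{p_0}(t,o_c,o_n,o_0,\dots,o_0)$, the fact $\mathtt Z(o_0)$, and the facts $\mathtt S(o_{j+1},o_j)$ for $j<c+n$. Here $t,o_0,o_1,\dots$ are distinct constants.

**Observation 10.** *$\mathcal D_{c,n},\mathcal R_{\mathcal M}\models Q_c(t)$ iff $\mathcal M$ accepts $(c,n)$.*

*Proof.* The only hub of $\mathcal U(\mathcal D_{c,n})$ is $\omega$, and there are no escape edges. So directed paths from $t$ stay in $Ch(\mathcal D_{c,n},\mathcal R_{\rm run})$ and follow histories. There, every term in a counter position starts a unique maximal $\mathtt S$-path, on which exactly the last term satisfies $\mathtt Z$. Reading the length of this path as the counter value, histories correspond to runs of $\mathcal M$, and path labels to traces. ∎

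### 4.3 Bounded Derivation Depth

*Proof of Lemma 5.* The *depth* of an application in $Ch(\mathcal D,\mathcal R_{\rm run})$, and of the nulls it creates, is the length of its history. Constants have depth $0$. Let $\mathcal I_k$ consist of $\mathcal D$ and the atoms created at depth at most $k$. By Observation 8, $\mathcal I_k$ is produced within $k$ rounds, and its terms are those of depth at most $k$. It contains every atom of this chase whose first argument has depth below $k$.

Let $g$ match a conjunctive query $Q(\bar a)$ with $m$ variables in $\mathcal U(\mathcal D)$. Choose $k\in\{1,\dots,m+1\}$ such that no variable is sent to depth $k$. Define $g'$ by redirecting to $\omega$ all variables sent to depth greater than $k$. We claim that $g'$ is a match in $H(\mathcal I_k)$.

Consider the $g$-image of a query atom, with first argument $s$. If $s$ is a hub or has depth greater than $k$, then the $g'$-image starts with a hub and lies in $H(\mathcal I_k)$. Otherwise $s$ has depth below $k$. The image is then $\mathtt{Dom}(s)$, an atom of $\mathcal I_k$, or an escape edge from $s$ to a constant that is justified by atoms of $\mathcal I_k$. In each case it is unchanged and lies in $H(\mathcal I_k)$.

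Hence $Q(\bar a)$ holds in $Ch_{m+5}(\mathcal D,\mathcal R_{\mathcal M})$. ∎

### 4.4 Existence of Rewritings

We prove Lemma 6 in three steps. We eliminate the hubs, show that boundedly many threads suffice for a match, and then eliminate one thread at a time. Throughout, binary query atoms are written as path atoms.

**Lemma 11.** *For every UC2RPQ $Q$ there is a UCRPQ $Q^h$ such that $H(\mathcal I)\models Q(\bar a)$ iff $\mathcal I\models Q^h(\bar a)$, for all nonempty $\mathcal I$ and all $\bar a$ over $\mathit{adom}(\mathcal I)$.*

*Proof.* For a path atom $L(u,v)$, fix a deterministic automaton for $L$. Let $L_r$ be the set of inverse-free words leading from its initial state to $r$. Let $K_r$ be the set of inverse-free words $\mathtt P_1\cdots\mathtt P_m$ such that $\mathtt P_m^-\cdots\mathtt P_1^-$ is accepted from $r$.

We first remove inverses. Strip a word of its longest prefix of forward letters and its longest suffix of inverse letters. The remainder, if nonempty, starts with an inverse letter and ends with a forward letter. Such a word connects any two terms of $H(\mathcal I)$: move to $\omega$, loop there, and leave with the last letter. Over $H(\mathcal I)$, the atom $L(u,v)$ is therefore equivalent to the disjunction of all queries
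$$\exists z.\ L_r(u,z)\wedge K_r(v,z)\qquad\text{and}\qquad\exists z,z'.\ L_r(u,z)\wedge K_{r'}(v,z'),$$
where in the second form some such word leads from $r$ to $r'$.

Now assume that $Q$ has no inverses. Take the disjunction over all choices of the quantified variables sent to $\omega$. For each choice, we express every atom by a UCRPQ over $\mathcal I$.

An ordinary atom $\mathtt P(u,\bar v)$ is true if $\mathtt P=\mathtt{Dom}$ or $u$ is sent to $\omega$. Otherwise it becomes $\mathtt{Hub}(u)\vee\mathtt P(u,\bar v)$, with the second disjunct omitted if it involves $\omega$.

For a path atom $L(u,v)$, note that every nonempty inverse-free word leads from a hub to every term. This determines the truth value when $u$ is sent to $\omega$. Otherwise, the first edge outside $\mathcal I$ on a path from $u$, if any, leaves a hub or is an escape edge. So the atom holds iff it holds in $\mathcal I$, or there are a state $r$ and a term $z$ with $\mathtt{Hub}(z)\in\mathcal I$ such that:

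- a path with label in $L_r$ leads from $u$ to $z$ and lies in $\mathcal I$, except that its last edge may be an escape edge; and
- some nonempty word is accepted from $r$, or $r$ is accepting and $v=z$.

Escape edges are UCRPQ-definable over $\mathcal I$, and at most one is used. Hence the whole condition is a UCRPQ. ∎

**Lemma 12.** *Let $Q$ be a UCRPQ with at most $m$ variables per disjunct, and let $\bar a$ be over $\mathit{adom}(\mathcal D)$. If $Ch(\mathcal D,\mathcal R_{\rm run})\models Q(\bar a)$, then $Q(\bar a)$ holds in an instance obtained from $\mathcal D$ by $m$ successive, possibly empty threads.*

*Proof.* Fix a match, and take the histories of the applications that create images of variables. Perform these histories in turn, each time skipping the prefix already performed. By Observation 8(c), this gives at most $m$ threads. Let $\mathcal J$ be the result. Every null of $\mathcal J$ is created by one of these threads.

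By Observation 8(a), $\mathcal J$ contains the images of the ordinary atoms. Split each witnessing path as in Observation 8(b). Its first part lies in $\mathcal J$ by induction from its start, as each edge is created with its source. Its middle part lies in $\mathcal D$. Its last part lies in $\mathcal J$ by induction from its end, as each edge is created with its target. ∎

The next lemma is the only non-effective step.

**Lemma 13.** *For every UCRPQ $Q(\bar x)$ there is a UCRPQ $Q'(\bar x)$ such that:*

- *(a) $Q'$ implies $Q$ in every model of $\mathcal R_{\rm run}$;*
- *(b) if $\mathcal J$ arises from $\mathcal I$ by a thread, $\bar a$ is over $\mathit{adom}(\mathcal I)$, and $\mathcal J\models Q(\bar a)$, then $\mathcal I\models Q'(\bar a)$.*

*Proof.* We may assume that $Q$ has one disjunct. Fix a morphism $\mu$ into a finite monoid that recognizes all languages in $Q$. Fix $\pi\ge1$ such that $\mu(a^{\ell+\pi})=\mu(a^\ell)$ for all letters $a$ and all $\ell\ge\pi$.

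**Definition of $Q'$.** A *pattern* $\theta(\bar x)$ is an existentially quantified conjunction of ordinary atoms, equalities, path atoms whose language is a fibre of $\mu$, and *slots*. A slot is a path atom $\mathtt S^\ell(u,v)$ whose exponent is left open. Filling the slots with a vector $\bar\ell$ gives a query $\theta[\bar\ell]$.

Call $\bar\ell$ *safe* for $\theta$ if, for every componentwise smaller or equal $\bar\ell'$, the query $\theta[\bar\ell']$ implies $Q$ in every model of $\mathcal R_{\rm run}$. The safe vectors form a downward closed set. By Dickson's lemma, this set is a finite union of products of sets of the form $\{0,\dots,b\}$ or $\mathbb N$. So the disjunction of $\theta[\bar\ell]$ over all safe $\bar\ell$ is equivalent to a UCRPQ, with languages $\mathtt S^{\le b}$ or $\mathtt S^*$ in the slots.

Let $Q'$ be the disjunction of $Q$ and of these UCRPQs, for all patterns with at most $\kappa$ atoms. The bound $\kappa$, fixed below, depends only on $Q$ and $\mathcal M$. Up to renaming variables there are finitely many such patterns. Part (a) is immediate.

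For (b), we may assume that the thread $e_1,\dots,e_m$ is nonempty. Fix a match $g$ of $Q(\bar a)$ in $\mathcal J$, together with witnessing paths. We shall find a small pattern that holds in $\mathcal I$ with a safe vector.

**Bases.** Let $\mathtt C_{q_j}(t_j,s_{j,1},\dots,s_{j,d})$ be the configuration atom after $j$ steps. A step *consumes* counter $i$ if it decrements it along an old edge. Define the *base* $b_i(j)$ to be $s_{j,i}$ if $j=0$ or $e_j$ consumes $i$, and $b_i(j-1)$ otherwise.

Each counter behaves like a stack. Before its first zero test, $s_{j,i}$ is the top of a possibly empty chain of new $\mathtt S$-edges ending in $b_i(j)$. Increments extend the chain. Decrements shorten it, or consume if it is empty. After the first zero test, the chain ends in a new term without outgoing edges, and the counter never holds an old term again. Consequently:

- (♣) If $s_{j,i}$ is old, then $s_{j,i}=b_i(j)$.
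- (♦) If $e_j$ decrements counter $i$ along an edge created by $e_k$, then $e_k$ increments $i$, and no step between them consumes $i$.
- (♥) At most $d$ steps use an old $\mathtt Z$-atom.

**Marking.** Mark every step that

- creates the image of a variable,
- creates an $\mathtt S$-edge that has an old target and lies on a witnessing path,
- uses an old $\mathtt Z$-atom, or
- differs in colour from the preceding step.

There is at most one step of the second kind per path, by Observation 8(b), and there are at most two of the fourth kind. A *stretch* is a maximal interval of unmarked steps. Now also mark all steps in stretches shorter than $\pi$. Every remaining stretch has a single colour and length at least $\pi$. With (♥), the numbers of marked steps and of stretches are bounded in terms of $Q$, $\pi$ and $d$.

**The pattern.** Treat old terms as variables, and let $\theta$ consist of:

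1. the initial configuration atom and the old side atoms of marked steps;
2. for each stretch $e_{j+1},\dots,e_{j'}$ and each counter $i$, a slot from $b_i(j)$ to $b_i(j')$;
3. the old images of ordinary atoms of $Q$;
4. for each witnessing path that visits an old term, a path atom between the ends of its middle part, whose language is the fibre of $\mu$ containing that part's label;
5. the equalities $x=g(x)$ for free variables $x$, and $s=s$ for all old images $s$ of variables.

The number of atoms is bounded in terms of $Q$, $\pi$ and $d$. Let $\kappa$ be such a bound. Fill each slot with the number of steps of its stretch that consume its counter. The resulting vector $\bar\ell$ satisfies $\mathcal I\models\theta[\bar\ell](\bar a)$. It remains to prove that it is safe.

**Replaying the thread.** Let $\bar\ell'\le\bar\ell$, and let $f$ match $\theta[\bar\ell']$ in a model $\mathcal N$ of $\mathcal R_{\rm run}$. Call $j$ a *boundary* if $j=0$, or $e_j$ is marked, or $e_j$ ends a stretch. If $e_j$ is marked, both $j-1$ and $j$ are boundaries.

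By induction, $b_i(j)$ occurs in $\theta$ for every boundary $j$, and we put $\beta_i(j)=f(b_i(j))$. Within a stretch, the slot of counter $i$ provides an $\mathtt S$-path $w_0,\dots,w_{\ell'}$ in $\mathcal N$. After $k$ steps of the stretch have consumed $i$, we put $\beta_i(j)=w_{\min(k,\ell')}$. As $\ell'\le\ell$, the two definitions agree at both ends of the stretch. Note that $\beta_i$ changes only at steps that consume $i$.

We extend $f$ to the new terms step by step. Write $r_{j,i}=\beta_i(j)$ if $s_{j,i}$ is old, and $r_{j,i}=f(s_{j,i})$ otherwise. By (♣),
$$r_{j,i}=f(s_{j,i})\quad\text{whenever $s_{j,i}$ is new or $j$ is a boundary.}\tag{$*$}$$
We maintain $\mathtt C_{q_j}(f(t_j),\bar r_j)\in\mathcal N$, which holds for $j=0$. To replay $e_j$, we use its rule on the atom for $j-1$, and send its nulls to witnesses in $\mathcal N$. For $\mathrm{nop}$ and $\mathrm{inc}_i$ nothing more is needed. In particular, an increment creating $y$ yields $\mathtt S(f(y),r_{j-1,i})$. The other cases are as follows.

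- *An old side atom at a marked step.* The atom belongs to $\theta$, and $(*)$ applies at $j-1$ and $j$.
- *A new $\mathtt Z$-atom.* Its image was obtained when its creation was replayed.
- *A new $\mathtt S$-edge, created by $e_k$ with source $y$.* We have $\mathtt S(f(y),r_{k-1,i})$, and $r_{k-1,i}=r_{j,i}$ by (♦).
- *An unmarked consuming step, before the slot's path is exhausted.* Use the next edge of that path.
- *An unmarked consuming step, after the path is exhausted.* Here $r_{j,i}=r_{j-1,i}$. Take the gain on counter $i$, then the $\mathrm{nop}$ loop $\pi-1$ times, and then the decrement along the gained edge.

If $e_j$ has colour $a$, we obtain a path from $f(t_{j-1})$ to $f(t_j)$. Its label is $a^{\pi+1}$ in the last case and $a$ in all others.

**The match.** We check that $f\circ g$ matches $Q$ in $\mathcal N$. Old images of ordinary atoms belong to $\theta$, and new $\mathtt Z$-atoms are preserved by the replay. If a new configuration atom is the image of a query atom, then its step is marked, so $(*)$ applies.

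Finally, split a witnessing path as in Observation 8(b). Its new $\mathtt S$-edges are preserved by $(*)$, since each has a new target or was created by a marked step. Item 4 replaces its middle part by a path with the same $\mu$-value. Its last part, if nonempty, runs from some $t_j$ to some $t_{j'}$, where $e_{j'}$ is marked and either $j=0$ or $e_j$ is marked. It thus consists of marked steps and whole stretches. The replay lengthens each stretch by a multiple of $\pi$, which preserves its $\mu$-value. Hence the path atom is satisfied, and $\bar\ell$ is safe. ∎

*Proof of Lemma 6.* Put $Q^{(0)}=Q^h$, and let $m$ bound the number of its variables. Obtain $Q^{(j+1)}$ from $Q^{(j)}$ by Lemma 13. By Observation 9 and Lemma 11,
$$\mathcal D,\mathcal R_{\mathcal M}\models Q(\bar a)\iff Ch(\mathcal D,\mathcal R_{\rm run})\models Q^{(0)}(\bar a).$$
The right side implies $\mathcal D\models Q^{(m)}(\bar a)$ by Lemmas 12 and 13(b). The converse follows from Lemma 13(a), applied in $Ch(\mathcal D,\mathcal R_{\rm run})$. So $Q^{(m)}$ is a rewriting of $Q$. ∎

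### 4.5 Construction of the Machine

We now prove Lemma 7. The input bounds the first counter from below, and the required trace bounds it from above, so this counter cannot gain during the computation. The second counter must descend to zero. We arrange that every net descent certifies one instance of $P$.

A *program* is a regular expression over instructions. An *execution* performs one of its words, with arbitrary gains interspersed. It is *exact* if it has no gains. The program $W^{-1}$ reverses the words of $W$ and exchanges $\mathrm{inc}$ with $\mathrm{dec}$.

**Producing a budget.** Let $\alpha_0(m)=m+1$ and $\alpha_{k+1}(m)=\alpha_k^{m+1}(1)$, where the exponent denotes iteration. These functions are strictly increasing, and every primitive recursive function of $(c,n)$ is bounded by $\alpha_k(c+n)$ for some $k$ (Péter 1935). Using a counter $\mathsf b$, and a fresh counter $\mathsf z$ at each level, define
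$$\begin{aligned}
U_0&=\mathrm{inc}_{\mathsf b},\\
U_{k+1}&=\mathrm{zero}_{\mathsf z}\,(\mathrm{dec}_{\mathsf b}\,\mathrm{inc}_{\mathsf z})^*\,\mathrm{zero}_{\mathsf b}\,\mathrm{inc}_{\mathsf b}\,U_k\,(\mathrm{dec}_{\mathsf z}\,U_k)^*\,\mathrm{zero}_{\mathsf z}.
\end{aligned}$$

**Observation 14.**

- *(a) Some exact execution of $U_k$ takes $\mathsf b$ from $m$ to $\alpha_k(m)$, with the auxiliary counters zero at both ends. Its reversal is an exact execution of $U_k^{-1}$.*
- *(b) If an execution of $U_k$ takes $\mathsf b$ from $m$ to $m'$, then $m'\ge\alpha_k(m)$.*
- *(c) If an execution of $U_k^{-1}$ takes $\mathsf b$ from $m$ to $m'$, then $m\le\alpha_k(m')$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. For (a), run both loops $m$ times.

For (b), the zero tests force at least $m$ iterations of the first loop and at least as many of the second. So $U_k$ is called at least $m+1$ times, starting with $\mathsf b\ge1$.

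For (c), suppose that the first loop of $U_{k+1}^{-1}$ runs $j$ times. After $j+1$ calls of $U_k^{-1}$, the instructions $\mathrm{dec}_{\mathsf b}\,\mathrm{zero}_{\mathsf b}$ force $\mathsf b\le1$. Hence $m\le\alpha_k^{j+1}(1)=\alpha_{k+1}(j)$. The last loop runs at least $j$ times, so $m'\ge j$. ∎

**Testing $P$.** Call the first two counters $\mathsf c$ and $\mathsf n$, and give them partners $\mathsf c'$ and $\mathsf n'$. For $\mathsf v\in\{\mathsf c,\mathsf n\}$ and a program $W$ on other counters, let
$$\mathrm{for}_{\mathsf v}(W)=(\mathrm{dec}_{\mathsf v}\,\mathrm{inc}_{\mathsf v'}\,W)^*\,\mathrm{zero}_{\mathsf v}\,(\mathrm{dec}_{\mathsf v'}\,\mathrm{inc}_{\mathsf v})^*\,\mathrm{zero}_{\mathsf v'}.$$
An execution changes $\mathsf v+\mathsf v'$ only through gains. If $\mathsf v'$ starts at zero and neither counter gains, it calls $W$ exactly $\mathsf v$ times and restores both counters.

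As $P$ is primitive recursive, an ordinary counter machine decides it in primitive recursive time (Meyer and Ritchie 1967). Let its counters be $\mathsf w_1,\dots,\mathsf w_r$, with the input in the first two. Let $N$ be a program describing its instruction sequences from the initial to the accepting state. Choose $k$ such that, on input $(c,n)$, the sum of its counters never exceeds $\alpha_k(c+n)$.

Let $V$ be obtained from
$$\mathrm{zero}_{\mathsf w_1}\cdots\mathrm{zero}_{\mathsf w_r}\ \mathrm{for}_{\mathsf c}(\mathrm{inc}_{\mathsf w_1})\ \mathrm{for}_{\mathsf n}(\mathrm{inc}_{\mathsf w_2})\ N\ \prod_{j=1}^r\big(\mathrm{dec}_{\mathsf w_j}^*\,\mathrm{zero}_{\mathsf w_j}\big)$$
by putting $\mathrm{dec}_{\mathsf b}$ before each $\mathrm{inc}_{\mathsf w_j}$ and $\mathrm{inc}_{\mathsf b}$ after each $\mathrm{dec}_{\mathsf w_j}$. Finally, let
$$\begin{aligned}
\mathit{Test}={}&\mathrm{zero}_{\mathsf c'}\,\mathrm{zero}_{\mathsf n'}\ \mathrm{for}_{\mathsf c}(\mathrm{inc}_{\mathsf b})\,\mathrm{for}_{\mathsf n}(\mathrm{inc}_{\mathsf b})\ \ U_k\,V\,U_k^{-1}\\
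&\mathrm{for}_{\mathsf c}(\mathrm{dec}_{\mathsf b})\,\mathrm{for}_{\mathsf n}(\mathrm{dec}_{\mathsf b})\ \mathrm{zero}_{\mathsf b}.
\end{aligned}$$

**Observation 15.**

- *(a) If $P(c,n)$ holds, then $\mathit{Test}$ has an exact execution from the counter values $(c,n,0,\dots,0)$ back to the same values.*
- *(b) If $\mathit{Test}$ has an execution that starts with $\mathsf c+\mathsf c'=c$ and $\mathsf n+\mathsf n'=n$ and has no gain on these four counters, then $P(c,n)$ holds.*

*Proof.* Part (a) follows from Observation 14(a) and the choice of $k$.

For (b), let $b_1,\dots,b_4$ be the values of $\mathsf b$ before $U_k$, before $V$, after $V$, and after $U_k^{-1}$. The surrounding loops give $b_1\ge c+n\ge b_4$. By Observation 14,
$$b_2\ge\alpha_k(b_1)\ge\alpha_k(b_4)\ge b_3.$$
Between the first and last zero test of $\mathsf w_j$ in $V$, its decrements exceed its programmed increments by exactly its number of gains. Each excess decrement adds one to $\mathsf b$. Since $b_3\le b_2$, there are no such gains. Thus $N$ runs without error on input $(c,n)$ and accepts. ∎

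*Proof of Lemma 7.* Take a finite automaton for the program
$$(\mathrm{dec}_{\mathsf n}\,\mathit{Test})^*\ \mathrm{zero}_{\mathsf n}\,\mathrm{zero}_{\mathsf n'},$$
with initial state $p_0$, and colour its states $\mathtt A$. Add states $p_1,p_2$ of colour $\mathtt B$ and $p_3$ of colour $\mathtt F$. Connect the accepting states to $p_1$ by $\mathrm{nop}$, and give $p_1$ loops $\mathrm{dec}_{\mathsf c}$ and $\mathrm{dec}_{\mathsf c'}$. Add $(p_1,\mathrm{zero}_{\mathsf c},p_2)$ and $(p_2,\mathrm{zero}_{\mathsf c'},p_3)$. Lastly, add the gains and $\mathrm{nop}$ loops at all states.

If $P(c,m)$ holds for all $m<n$, then Observation 15(a) gives a run to $p_1$ without gains. Then $c$ decrements, two zero tests and one loop at $p_3$ complete the required trace.

Conversely, take a run with trace in $\mathtt A^*\mathtt B^{c+2}\mathtt F$. At most $c$ of its $\mathtt B$-steps are decrements, so $\mathsf c+\mathsf c'\le c$ on entering $p_1$. This sum starts at $c$, so neither counter gained before that point.

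Now consider $\mathsf n+\mathsf n'$ between the blocks $\mathrm{dec}_{\mathsf n}\,\mathit{Test}$. It starts at $n$ and is $0$ after the last block. Each block changes it by $-1$ plus the number of gains on $\mathsf n$ and $\mathsf n'$. For every $m<n$, some block therefore takes it from $m+1$ to $m$, and this block has no such gains. Observation 15(b) gives $P(c,m)$. ∎

### 4.6 Diagonalization

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$. Under a standard coding, regard each number $e$ as a *clocked program*, that is, a pair of a Turing machine and a number $b$. It *accepts* $n$ if the machine accepts $n$, written in unary, within $\mathrm{tow}(b+n)$ steps. This relation between $e$ and $n$ is primitive recursive. The *threshold* of $e$ is the least number it does not accept, if there is one.

Let $s(c)\in\mathbb N\cup\{\infty\}$ be the running time of the $c$-th Turing machine on empty input. If $s(c)=\infty$, put $\tau(c)=\infty$. Otherwise, let $\tau(c)$ be the least number above $s(c)$ that is not the threshold of any $e\le s(c)$. By this choice:

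> (†) If $s(c)$ is finite and $e$ accepts exactly the numbers below $\tau(c)$, then $e>s(c)$.

The relation $n=\tau(c)$ is primitive recursive. To decide it, simulate machine $c$ for $n$ steps, and run the clocked programs $e\le n$ on the inputs up to $n$.

*Proof of Theorem 4.* Apply Lemma 7 to the predicate $P(c,m)$ given by $m+1\ne\tau(c)$, and let $\mathcal R=\mathcal R_{\mathcal M}$ for the resulting machine. Parts 1 and 2 are Lemmas 5 and 6. By Observation 10,
$$\mathcal D_{c,n},\mathcal R\models Q_c(t)\iff n<\tau(c).$$

Let $\mathbb L$ be elementary. For some constant $j$, building $\mathcal D_{c,n}$ and evaluating a unary query $\varphi\in\mathbb L$ on it takes at most $\mathrm{tow}(j+|\varphi|+c+n)$ steps. From $\varphi$ and $c$ we can therefore compute a clocked program $e(\varphi,c)$ that accepts exactly those $n$ with $\mathcal D_{c,n}\models\varphi(t)$.

If $\varphi$ is a rewriting of $Q_c$, then (†) shows that machine $c$ halts within $e(\varphi,c)$ steps or never. So any function supplying rewritings lets us decide the halting problem. A computable size bound $f$ would do the same: run machine $c$ for the largest of the finitely many values $e(\varphi,c)$ with $|\varphi|\le f(c)$. This proves part 3. ∎

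The argument also applies to algorithms that do not use rewriting.

**Corollary 16.** *Under the ruleset $\mathcal R$ just constructed, UC2RPQ entailment is decidable, and it is in NL for each fixed query. Yet no algorithm decides RPQ entailment under $\mathcal R$ in time $|\mathcal D|^{f(|Q|)}$ with $f$ computable.*

*Proof.* The upper bounds follow from Theorem 1 and from evaluating a fixed UCRPQ. An algorithm with the stated running time would let us compute from $c$ a clocked program accepting exactly the numbers below $\tau(c)$. By (†), this would decide the halting problem. ∎

## 5 Conclusion

Rewritability of UC2RPQs does define a class of rulesets with decidable entailment and NL data complexity. Unlike fus, however, the class has no rewriting algorithm. The failure occurs for one fixed multi-head fus ruleset and plain RPQs, and no elementary target language repairs it. A class intended for query rewriting must therefore ask for more than the existence of rewritings.

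Three questions remain:

- Can the ruleset of Theorem 4 be chosen over a binary signature?
- Can it be chosen single-head, with databases and queries still ranging over its whole signature?
- Is there, for every computable time bound, such a ruleset that defeats all target languages evaluable within that bound?

## References

- Baget, J.-F.; Bienvenu, M.; Mugnier, M.-L.; et al. 2026. Answering path queries under linear and guarded existential rules. arXiv:2607.22636.
- Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175.
- Bourgaux, C.; Carral, D.; Krötzsch, M.; Rudolph, S.; and Thomazo, M. 2021. Capturing homomorphism-closed decidable queries with existential rules. *KR*.
- Calì, A.; Gottlob, G.; and Lukasiewicz, T. 2012. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics* 14.
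- Carral, D.; Larroque, L.; and Thomazo, M. 2024. Ontology-based query answering over Datalog-expressible rule sets is undecidable. *KR*.
- Courcelle, B. 1990. The monadic second-order logic of graphs I. *Information and Computation* 85.
- Courcelle, B. 1991. Recursive queries and context-free graph grammars. *Theoretical Computer Science* 78.
- Dufourd, C.; Finkel, A.; and Schnoebelen, Ph. 1998. Reset nets between decidability and undecidability. *ICALP*.
- Feier, C.; Gogacz, T.; and Murlak, F. 2026. Answering conjunctive queries over linear existential rules with transitivity. arXiv:2611.13138.
- Feller, T.; Lyon, T. S.; Ostropolski-Nalewaja, P.; and Rudolph, S. 2023. Finite-cliquewidth sets of existential rules. *ICDT*.
- König, M.; Leclère, M.; Mugnier, M.-L.; and Thomazo, M. 2015. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web* 6.
- Mayr, R. 2003. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297.
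- Meyer, A. R., and Ritchie, D. M. 1967. The complexity of loop programs. *ACM National Conference*.
- Ostropolski-Nalewaja, P.; Marcinkowski, J.; Carral, D.; and Rudolph, S. 2022. A journey to the frontiers of query rewritability. *PODS*.
- Ostropolski-Nalewaja, P., and Rudolph, S. 2024. The sticky path to expressive querying: Decidability of navigational queries under existential rules. *KR*. arXiv:2407.14384.
- Pachl, J. 1987. Protocol description and analysis based on a state transition model with channel expressions. *PSTV*.
- Péter, R. 1935. Konstruktion nichtrekursiver Funktionen. *Mathematische Annalen* 111.
- Schnoebelen, Ph. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*.
- Urquhart, A. 1999. The complexity of decision procedures in relevance logic II. *Journal of Symbolic Logic* 64.
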